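# CHARACTERIZING GRAPH NEURAL NETWORK GENERALIZATION VIA THE ENTROPY OF MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) alternate nodewise transformations with propagation along edges. Recent generalization bounds for spectrally bounded GNNs grow with the number of edges used in propagation, but they have no matching lower bounds and do not identify which graphs cause overfitting. We give a two-sided criterion for every symmetric propagation operator, with no restriction on width, features or input encoder. With $m$ of $n$ nodes labeled, the critical depth is the time at which the random walk reaches a smoothed entropy of about $\log(n/m)$. Shallower networks with nonexpansive layers overfit random labels. Networks that are deeper by a factor depending only on the accuracy generalize uniformly. The number of labels needed is thus inversely proportional to the effective number of relations per node. The same criterion holds for learned attention with Lipschitz scores, however large the Lipschitz constant. We also show when a penalty on cross-class edges controls the generalization gap. On Ramanujan graphs we determine the critical depth with its leading constant, and on tori of dimension at least three we determine the gap up to constant factors.

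## 1 INTRODUCTION

The capacity of a graph neural network depends on both its weights and its graph. Without a graph, bounds on spectral norms do not prevent a wide ReLU network from fitting arbitrarily many labels (Vardi et al., 2022). Any uniform guarantee under spectral norm bounds alone must therefore come from message passing, so this setting isolates the role of structure. We study the following question: *On which graphs, and at which depths, does message passing by itself make a GNN generalize?*

Most analyses give upper bounds in terms of parameter norms, degrees or spectra (Garg et al., 2020; Liao et al., 2021; Esser et al., 2021; Ju et al., 2023). Our starting point is Anonymous (2027); see also Wang et al. (2026). That work assumes only spectral norm bounds and measures structural complexity by the number $\eta$ of nonzero propagation weights. For two-layer graph convolutional networks (GCNs) it obtains a bound of order $\eta/\sqrt m$, and it proposes a structural entropy penalty on cross-class edges. Since $\eta\ge n$, the bound exceeds one at unit norms. The penalty is not shown to control the gap.

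We introduce a structural complexity $\Gamma_t$ that measures how concentrated the propagation weights remain after $t$ steps. For a symmetric operator, we prove that the uniform gap at depth $K$ lies between constant multiples of $\Gamma_K$ and $\min_t(\sqrt{t/K}+\sqrt{\Gamma_t})$. At fixed accuracy, unlimited nonlinear computation therefore changes the critical depth by at most a constant factor.

We then extend the criterion to graph attention networks (GATs), whose operators are learned, depend on the data and change between layers. The same analysis gives a guarantee for cross-class regularization, provided that enough message passing follows the penalized layer.

## 2 PRELIMINARIES

**Notation.** The node set is $V=[n]$. The labeled set $\mathcal S$ is a uniformly random subset of size $1\le m\le n/2$. A loss $\ell(\cdot,y)$ is 1-Lipschitz with values in $[0,2]$. We write $\hat\epsilon(f)$ and $\epsilon(f)$ for the mean loss of $f\in\mathbb R^V$ on $\mathcal S$ and on $V\setminus\mathcal S$. The uniform generalization gap is

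$$\mathrm{Gap}(\mathcal F)=\sup_{\ell,\,y}\ \mathbb E_{\mathcal S}\sup_{f\in\mathcal F}\big(\epsilon(f)-\hat\epsilon(f)\big). \tag{1}$$

Vector norms are Euclidean. The letters $C,c$ denote positive universal constants in estimates, and subscripts indicate dependence on a parameter.

**Graph Neural Networks.** The propagation operator $\Omega=(\omega_{vu})$ is nonnegative and has row sums one. It is reversible: $\mu_v\omega_{vu}=\mu_u\omega_{uv}$ for a positive probability vector $\mu$. Put $\kappa=\mu_{\max}/\mu_{\min}$. For symmetric operators, such as Metropolis weights on any undirected graph, we take $\mu$ uniform and $\kappa=1$. For mean aggregation, $\kappa$ is the ratio of the largest to the smallest degree.

A network starts from an arbitrary matrix $H^{(0)}$ whose rows have norm at most one. This matrix may be the output of any encoder, including one trained on the labels. The layers are

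$$h_v^{(k)}=\phi_k\Big(\sum_u\alpha^{(k)}_{vu}h_u^{(k-1)}\Big),\qquad \alpha^{(k)}_{vu}=\frac{\omega_{vu}\exp(s^{(k)}_{vu})}{\sum_w\omega_{vw}\exp(s^{(k)}_{vw})}. \tag{2}$$

Each $\phi_k$ is a 1-Lipschitz map between Euclidean spaces of any finite dimensions, with $\phi_k(0)=0$. The output $f_v=h_v^{(K)}$ is scalar. The scores are arbitrary subject to

$$|s^{(k)}_{vu}-s^{(k)}_{vw}|\le\beta\,\|h_u^{(k-1)}-h_w^{(k-1)}\|. \tag{3}$$

Let $\mathcal F_K^\beta$ be the set of outputs. For $\beta=0$ the aggregation is fixed, and we write $\mathcal F_K$. This class includes the layers $H\mapsto\sigma(\Omega HW)$ with $\|W\|_2\le1$, where $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. Input norm $B$ and layer constants $R_k$ multiply our upper bounds by $B\prod_kR_k$, with $\beta$ measured after rescaling.

**Generalization Theory for Graph Neural Networks.** The norm-based bounds cited above control the weights through their dimensions or through norms stronger than the spectral norm. So do the transductive bounds of Oono & Suzuki (2020b). Recent work gives transport-based bounds for a given encoder (Park et al., 2026) and nonparametric risk bounds (Chen et al., 2026). Oversmoothing results show that representations eventually collapse (Oono & Suzuki, 2020a; Cai & Wang, 2020; Wu et al., 2023). Our bounds apply long before collapse, and also on disconnected graphs. Keriven (2022) proves a benefit of finite smoothing for linear GNNs in a random graph model. For linear networks, our question is a form of channel resolvability (Han & Verdú, 1993), and we use the truncation of transition densities from that theory. We know of no earlier two-sided criterion for nonlinear GNNs of unlimited width on an arbitrary given graph.

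## 3 PROPAGATION ENTROPY AND GNN GENERALIZATION

This section defines the structural complexity and shows that it bounds the gap from both sides. Proofs are in the appendices.

### 3.1 Structural Complexity of Repeated Propagation

For a row-stochastic matrix $M$, define

$$\Gamma(M)=\sum_{v,u}\mu_v\,\frac{M_{vu}^2}{M_{vu}+m\mu_u}\in[0,1],\qquad \Gamma_t=\Gamma(\Omega^t). \tag{4}$$

For uniform $\mu$, this is a softly thresholded share of the propagation mass carried by entries larger than $m/n$. The function $\Gamma$ is smooth and convex. The sequence $\Gamma_t$ is nonincreasing and can be computed without features or labels.

### 3.2 How Structural Complexity Determines GNN Generalization

**Theorem 1.** *For every reversible operator $\Omega$, depth $K\ge1$ and sample size $m\le n/2$,*

$$\frac{\Gamma_K}{6\kappa}\ \le\ \mathrm{Gap}(\mathcal F_K)\ \le\ C\kappa\min_{1\le t\le K}\Big(\sqrt{t/K}+\sqrt{\Gamma_t}\Big). \tag{5}$$

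*The lower bound already holds for uniformly random binary labels, one-hot features, and ReLU networks with one nodewise input layer and all spectral norms at most one.*

Let $\tau(\delta)$ be the first $t\ge1$ with $\Gamma_t\le\delta$, for $0<\delta<1$. The gap exceeds $\delta/(6\kappa)$ when $K<\tau(\delta)$. It is at most $C\kappa\sqrt\delta$ when $K\ge\tau(\delta)/\delta$.

Smoothness of the output does not explain the upper bound. The output has Dirichlet energy at most $1/K$, but the indicator of $\mathcal S$ has energy at most $m/n$. An energy constraint alone therefore permits memorization up to depth $n/m$. The proof shows that a network cannot hide such spikes at the labeled nodes, even though it is chosen after seeing them.

### 3.3 Structural Overfitting: Consequences of the Characterization

For symmetric $\Omega$, Theorem 1 can be read as a formula for the number of labels. Let $\mathcal H_\delta(M)$ be the largest $h$ with $\frac1n\sum_{v,u}(M_{vu}-e^{-h})_+\le\delta$. This is a smooth min-entropy (Renner & Wolf, 2004) of the rows of $M$. If each row is uniform on $b$ nodes, then $e^{\mathcal H_\delta}=b/(1-\delta)$.

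**Corollary 1.** *Let $\Omega$ be symmetric, $0<\delta<1$ and $K\ge1/\delta$. Then*

$$m\le n\,e^{-\mathcal H_\delta(\Omega^K)}\ \Longrightarrow\ \mathrm{Gap}(\mathcal F_K)\ge\delta/6,$$

$$m\ge \delta^{-1}n\,e^{-\mathcal H_\delta(\Omega^{\lfloor\delta K\rfloor})}\ \Longrightarrow\ \mathrm{Gap}(\mathcal F_K)\le C\sqrt\delta .$$

Under normalized aggregation, spreading over more relations therefore lowers the sample complexity. Sparse propagation always permits overfitting, since Cauchy–Schwarz gives

$$\Gamma(M)\ge\big(1+m\|M\|_0/n^2\big)^{-1}, \tag{6}$$

where $\|M\|_0$ counts nonzero entries. In particular, the gap is at least $1/12$ whenever $\|\Omega^K\|_0\le n^2/m$. A large count is not sufficient, because a matrix with no zero entries can be arbitrarily close to the identity.

### 3.4 Extensions to Other Architectures

**Generalization under Attention.** Condition (3) holds for single-head GAT scores with a bounded attention vector. It also holds for dot-product scores with a spectrally bounded query–key matrix. Attention destroys reversibility and the monotonicity of Dirichlet energy, and its weight distortions can multiply over layers. Nevertheless, the criterion is unchanged.

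**Theorem 2.** *For every $\beta<\infty$ there are $a_\beta>0$ and $C_\beta$ such that, for all $\Omega$, $K$ and $m$ as in Theorem 1,*

$$\frac{\Gamma_K}{6\kappa}\ \le\ \mathrm{Gap}(\mathcal F^\beta_K)\ \le\ C_\beta\,\kappa\min_{1\le t\le K}\Big((t/K)^{a_\beta}+\sqrt{\Gamma_t}\Big). \tag{7}$$

Attention can distinguish neighbors only when their representations differ, and averaging different representations uses up norm. Its total influence over all layers is therefore bounded.

**Generalization under Residual Connections.** Deep architectures often reinject the input (Chen et al., 2020). Let $\mathcal F_K^{\rm res}$ consist of the networks $H^{(k)}=\phi_k(\Omega H^{(k-1)})+B^{(k)}$, where the $B^{(k)}$ are arbitrary matrices with row norms at most $1/K$. For this class, one quantity appears on both sides.

**Corollary 2.** *For symmetric $\Omega$ and $\bar\Gamma=\frac1K\sum_{t=0}^{K-1}\Gamma_t$,*

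$$\bar\Gamma/6\le\mathrm{Gap}(\mathcal F_K^{\rm res})\le C\,\bar\Gamma^{1/5}.$$

*Along any sequence of graphs, depths and sample sizes, the gap tends to zero if and only if $\bar\Gamma$ does.*

**Generalization under Symmetric Normalization.** The GCN operator is $\widetilde D^{1/2}\Omega\widetilde D^{-1/2}$, where $\Omega$ is mean aggregation with self-loops and $\widetilde D$ is the corresponding degree matrix. By homogeneity of ReLU, its output at $v$ is $(\widetilde d_v/\widetilde d_{\min})^{1/2}f_v$ for some $f\in\mathcal F_K$. The upper bound of Theorem 1 applies with an extra factor $\sqrt\kappa$.

## 4 CONTROLLING STRUCTURAL OVERFITTING

Theorem 1 uses depth both to smooth the representations and to spread the influence of each label. We next show that a cross-class penalty can perform the first task, but not the second.

### 4.1 From Cross-Class Weight to a Generalization Guarantee

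For a representation $Z$ with rows in the unit ball, put

$$\chi(Z)=\sum_{v,u}\mu_v\omega_{vu}\,(1-z_v^\top z_u).$$

When the rows are class probabilities, this is the cross-class propagation weight. For symmetric $\Omega$, Anonymous (2027, Eq. (54)) shows that $\chi\le\mathcal L_{\rm SE}/\log(1/p_{\max})$. Here $\mathcal L_{\rm SE}$ is their class-aware structural entropy and $p_{\max}$ is the largest class volume fraction.

**Theorem 3.** *Let $t$ be even with $2\le t\le K$. The networks in $\mathcal F_K^\beta$ with $\chi(H^{(K-t)})\le\chi_0$ have uniform gap at most*

$$C_\beta\,\kappa\big(\sqrt{t\chi_0}+\sqrt{\Gamma_t}\big). \tag{8}$$

No condition $K\gg t$ is needed here, but the position of the penalty matters. Take $\Omega$ symmetric, and consider the classifier that copies the training labels and assigns one fixed class elsewhere. It has $\chi\le2m/n$ for every labeling. Small cross-class weight at the output therefore cannot certify generalization by itself.

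### 4.2 Choosing the DepthThe useful depths can form a long interval. Suppose $\Omega$ is symmetric, $y\in\{\pm1\}^V$, and a fraction $\varphi$ of the propagation weight joins different classes. A stationary walk changes class within $K$ steps with probability at most $K\varphi$. Hence $\Omega^Ky\in\mathcal F_K$ has mean hinge loss at most $2K\varphi$. Every empirical risk minimizer over $\mathcal F_K$ then has expected test loss at most

$$2K\varphi+C\Big(\sqrt{\tau(\delta)/K}+\sqrt\delta\Big).$$

For small $\delta$, learning succeeds throughout the range $\tau(\delta)\ll K\ll1/\varphi$.

## 5 EXAMPLES

We evaluate the criterion on two graph families. Write $s=n/m$ for the number of nodes per label.

**Does Entropy Locate the Exact Threshold?** On optimal expanders it does, with or without attention.

**Proposition 1.** *Fix $d\ge3$, $\beta\ge0$ and $0<\delta<1$. Let $\Omega$ be simple random walk on connected non-bipartite $d$-regular Ramanujan graphs, with $m\to\infty$ and $s\to\infty$. Put*

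$$K^*=\frac d{d-2}\log_{d-1}s .$$

*If $K\le(1-\delta)K^*$, then $\mathrm{Gap}(\mathcal F_K^\beta)\ge1/6-o(1)$. If $K\ge(1+\delta)K^*$, then $\mathrm{Gap}(\mathcal F_K^\beta)\to0$.*

For $d=3$ the threshold is $3\log_2s$. A tree-like receptive field already contains $s$ nodes at depth about $\log_2s$. The Frobenius criterion $\|\Omega^K\|_F^2\ll m$ requires depth at least about $5.88\log_2s$. Neither gives the correct constant.

**Does Nonlinearity Cost Anything?** It can change the rate, and the term $\sqrt{t/K}$ in Theorem 1 is necessary.

**Proposition 2.** *Let $\Omega$ be lazy simple random walk on $(\mathbb Z/L\mathbb Z)^D$, with $D,L\ge3$ and $K\le L^2$. Up to constants depending only on $D$,*

$$\mathrm{Gap}(\mathcal F_K)\asymp\min\big\{1,\ s^{1/D}/\sqrt K\big\}.$$

For linear networks on the same graph, Step 1 of Appendix D gives the smaller bound $C_D(s^{1/D}/\sqrt K)^{D/2}$.

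## 6 CONCLUSION

The entropy of repeated propagation determines the depth at which GNNs of unlimited width begin to generalize uniformly. This holds for every symmetric operator, under both fixed aggregation and Lipschitz attention.

The result has limits. The two sides differ by an accuracy-dependent factor in depth, and by powers of $\kappa$ for nonsymmetric operators. The lower bound is a worst case over features and predictors, so a particular algorithm can do better. Our constants are doubly exponential in $\beta$, and we do not treat heads with separate value projections. Some restriction on attention is necessary, since unrestricted masks can select self-loops. The base operator must also be shared across layers: Appendix F shows that otherwise end-to-end entropy does not suffice.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A THEORETICAL PRELIMINARIES

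**Rademacher complexity.** Let $\nu$ be the uniform distribution on $V$. Since $\nu\le\kappa\mu$, we have $\nu\Omega^t\le\kappa\mu$ for all $t$. For independent $v_i\sim\nu$ and independent uniform signs $\xi_i$, put

$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\xi_if_{v_i}.$$

We use three standard facts.

1. The expectation of a convex function of a sample sum of vectors is no larger without replacement than with replacement (Hoeffding, 1963; Gross & Nesme, 2010).
2. For independent samples, the expected one-sided uniform deviation is at most twice the Rademacher complexity.
3. Applying a 1-Lipschitz function to each coordinate does not increase a Rademacher average without absolute values (Ledoux & Talagrand, 1991).

The gap is $n/(n-m)\le2$ times the difference between the mean loss on $V$ and the mean loss on $\mathcal S$. Therefore

$$\mathrm{Gap}(\mathcal F)\le4\,\mathfrak R(\mathcal F). \tag{9}$$

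**Densities.** Let $p_t(v,u)=(\Omega^t)_{vu}/\mu_u$. Reversibility gives $p_{t+1}(v,\cdot)=\Omega\,p_t(v,\cdot)$, and

$$\Gamma_t=\sum_{v,u}\mu_v\mu_u\,\psi(p_t(v,u)),\qquad \psi(p)=\frac{p^2}{p+m}.$$

Since $\psi$ is convex, Jensen's inequality gives $\Gamma_{t+1}\le\Gamma_t$. For $p\ge0$ we also have

$$(p-m)_+\le\psi(p),\qquad \min(p,m)^2\le2m\,\psi(p). \tag{10}$$

**Energies.** Write $\|Z\|_\mu^2=\sum_v\mu_v\|z_v\|^2$. Define

$$\mathcal E_t(Z)=\|Z\|_\mu^2-\|\Omega^tZ\|_\mu^2=\sum_v\mu_v\min_{x}\sum_u(\Omega^t)_{vu}\|z_u-x\|^2=\frac12\sum_{v,u}\mu_v(\Omega^{2t})_{vu}\|z_v-z_u\|^2. \tag{11}$$

The last expression shows that a nodewise 1-Lipschitz map does not increase $\mathcal E_t$. The operator $\Omega$ is self-adjoint on $L^2(\mu)$, with spectrum in $[-1,1]$. Hence $\mathcal E_1(\Omega Z)\le\mathcal E_1(Z)$ and $\mathcal E_t\le t\,\mathcal E_1$. The latter is the Markov type inequality for Hilbert space (Ball, 1992).

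All rows of all representations in (2) lie in the unit ball.

## B THE LOWER BOUND

**Lemma 1.** *Let $M=\Omega^t$ with $t\ge0$, and let the $y_v$ be independent uniform signs. Then*

$$\mathbb E\sup_{g\in[0,1]^V}\frac1{2m}\sum_{v\in\mathcal S}y_v(Mg)_v\ge\frac{\Gamma_t}{6\kappa}.$$

*Proof.* Optimize each $g_u$ separately. By Khintchine's inequality, the left side is

$$\frac1{4m}\sum_u\mathbb E\Big|\sum_{v\in\mathcal S}y_vM_{vu}\Big|\ \ge\ \frac1{4\sqrt2\,m}\sum_u\mathbb E\Big(\sum_{v\in\mathcal S}M_{vu}^2\Big)^{1/2}.$$

Let $Y_u=\sum_{v\in\mathcal S}M_{vu}$. The square root is at least $\sum_{v\in\mathcal S}M_{vu}^2/Y_u$, with $0/0=0$. Stationarity gives $\sum_wM_{wu}\le\mu_u/\mu_{\min}$, and $n\mu_{\min}\le1$. Thus

$$\mathbb E[Y_u\mid v\in\mathcal S]\le M_{vu}+\frac mn\sum_wM_{wu}\le\frac{M_{vu}+m\mu_u}{n\mu_{\min}}.$$

Condition on $v\in\mathcal S$, which has probability $m/n$, and apply Jensen's inequality to $1/Y_u$. The resulting lower bound is

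$$\frac{\mu_{\min}}{4\sqrt2}\sum_{v,u}\frac{M_{vu}^2}{M_{vu}+m\mu_u}\ge\frac{\Gamma_t}{6\kappa}.\qquad\square$$

*Proof of the lower bounds in Theorems 1 and 2.* We realize $f=\frac12\Omega^Kg$ by the sign-matrix idea of Vardi et al. (2022). Let $N>n$ be a power of two. Let $U$ consist of $n$ nonconstant rows of the orthogonal Walsh matrix of order $N$. Each row has entries $\pm N^{-1/2}$, half of them positive.

Take $X=I_n$ and $H^{(0)}=\mathrm{ReLU}(X\,\mathrm{diag}(g)U)$. With $W^{(1)}=N^{-1/2}\mathbf 1$ we get $H^{(0)}W^{(1)}=g/2$. Take all later weights to be the scalar 1. All spectral norms are at most one, and the output is $\frac12\Omega^Kg$.

Use the hinge loss clipped at 2, which equals $1-yf$ on $[-1,1]$. The gap of $f$ is

$$\frac1m\sum_{v\in\mathcal S}y_vf_v-\frac1{n-m}\sum_{v\notin\mathcal S}y_vf_v.$$

Choose $g$ to maximize the first sum. This choice does not depend on the test labels, so the second sum has mean zero. Lemma 1 and $\mathcal F_K\subseteq\mathcal F_K^\beta$ complete the proof. $\square$

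## C ENERGY ESTIMATES

**Lemma 2.** *For fixed aggregation, $\mathcal E_1(H^{(k)})\le1/(k+1)$.*

*Proof.* By Appendix A, $\mathcal E_1(H^{(j)})$ is nonincreasing in $j$, as in Cai & Wang (2020). Also,

$$\|H^{(j+1)}\|_\mu^2\le\|\Omega H^{(j)}\|^2_\mu=\|H^{(j)}\|_\mu^2-\mathcal E_1(H^{(j)}).$$

Telescoping and using $\mathcal E_1(H^{(k)})\le\|H^{(k)}\|_\mu^2$ gives $\sum_{j\le k}\mathcal E_1(H^{(j)})\le1$. $\square$

For attention, define the local variance

$$\mathcal V_k(v)=\sum_u\alpha_{vu}^{(k)}\|h_u^{(k-1)}-\bar h\|^2,\qquad \bar h=\sum_u\alpha^{(k)}_{vu}h_u^{(k-1)}.$$

**Lemma 3.** *For a network in $\mathcal F_K^\beta$, a node $v$, a point $x$ in the unit ball and $1\le t\le r\le K$, each of the following is at most*

$$C_\beta\sum_u(\Omega^r)_{vu}\|h_u^{(K-r)}-x\|^2:$$

- *(a) the accumulated variance $\sum_{j=0}^{r-1}(\Omega^j\mathcal V_{K-j})(v)$;*
- *(b) the variance $\min_{x'}\sum_u(\Omega^t)_{vu}\|h_u^{(K-t)}-x'\|^2$;*
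- *(c) the difference $|f_v-\widetilde f_v|$, where $\widetilde f$ is obtained by replacing attention with $\Omega$ in the last $r$ layers.*

*Proof.* First fix one layer and one node, and suppress their indices. By (3), the scores have oscillation at most $2\beta$. Writing variances through two independent copies gives $\mathrm{Var}_\alpha(s)\le\beta^2\mathcal V$. Since $e^z\le1+z+\frac12e^{2\beta}z^2$ for $z\le2\beta$,

$$\mathrm{KL}(\alpha\|\omega)=\log\mathbb E_\alpha e^{-(s-\mathbb E_\alpha s)}\le\tfrac12\beta^2e^{2\beta}\,\mathcal V.$$

Set $\lambda=1+\frac12\beta^2e^{2\beta}$ and $U_x(h)=\exp(\lambda\|h-x\|^2)$. The variational inequality $\mathbb E_\alpha F\le\log\mathbb E_\omega e^F+\mathrm{KL}(\alpha\|\omega)$ gives

$$\log U_x(\bar h)=\lambda\,\mathbb E_\alpha\|h-x\|^2-\lambda\mathcal V\le\log\mathbb E_\omega U_x(h)-\mathcal V.$$

Because $U_x\ge1$, it follows that

$$U_x(\bar h)+\mathcal V\le e^{\mathcal V}U_x(\bar h)\le\mathbb E_\omega U_x(h). \tag{12}$$

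Now put $x_{K-r}=x$, $x_k=\phi_k(x_{k-1})$ and $G_k(v)=U_{x_k}(h_v^{(k)})-1$. Since $\phi_k$ is 1-Lipschitz, (12) yields the pointwise inequality

$$G_k+\mathcal V_k\le\Omega\,G_{k-1}.$$

All points lie in the unit ball, so

$$\|h_v^{(k)}-x_k\|^2\le G_k(v)\le\lambda e^{4\lambda}\|h_v^{(k)}-x_k\|^2.$$

Iteration gives $\sum_{j<r}\Omega^j\mathcal V_{K-j}\le\Omega^rG_{K-r}$ and $\Omega^tG_{K-t}\le\Omega^rG_{K-r}$. These prove (a) and (b).

For (c), return to one layer and node. The ratio $R_u=\omega_u/\alpha_u$ is proportional to $e^{-s_u}$ and is at most $e^{2\beta}$. Thus $|R_u-R_w|\le\beta e^{2\beta}\|h_u-h_w\|$. For independent $u,w\sim\alpha$,

$$\|\mathbb E_\omega h-\mathbb E_\alpha h\|=\tfrac12\big\|\mathbb E(R_u-R_w)(h_u-h_w)\big\|\le\beta e^{2\beta}\mathcal V.$$

The distances $\Delta_k(v)=\|h^{(k)}_v-\widetilde h^{(k)}_v\|$ therefore satisfy $\Delta_{K-r}=0$ and $\Delta_k\le\Omega\Delta_{k-1}+\beta e^{2\beta}\mathcal V_k$. Now (c) follows from (a). $\square$

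The next lemma replaces the monotonicity of energy by a discrete form of the hole-filling argument (Widman, 1971).

**Lemma 4.** *For a network in $\mathcal F_K^\beta$ and $1\le t\le K/2$,*

$$\mathcal E_t(H^{(K-t)})\le C_\beta(t/K)^{2a_\beta}.$$

*If all eigenvalues of $\Omega$ on the orthogonal complement of the constants have modulus at most $\lambda_*<1$, then for every $1\le t\le K$,*

$$\mathcal E_t(H^{(K-t)})\le C_{\beta,\lambda_*}\exp\big(-c_{\beta,\lambda_*}(K-t)\big).$$

*Proof.* Let $e_r=\mathcal E_1(H^{(K-r)})$ and $T(r)=e_1+\dots+e_r$. Since $\omega\le e^{2\beta}\alpha$, we have $e_{j+1}\le e^{2\beta}\,\mathbb E_\mu\mathcal V_{K-j}$. Apply Lemma 3(a) with $x=(\Omega^rH^{(K-r)})_v$ and average over $v\sim\mu$. For some $A=A_\beta\ge1$,

$$T(r)\le A\,\mathcal E_r(H^{(K-r)})\le A\min\{1,\,re_r\}. \tag{13}$$

Hence $T(r-1)\le(1-\frac1{Ar})T(r)$ and $T(K)\le A$. Iterating gives

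$$T(r)\le A\Big(\frac{r+1}{K+1}\Big)^{1/A}.$$

Choose $r\in[t,2t]$ with $e_r\le T(2t)/t$. By Lemma 3(b),

$$\mathcal E_t(H^{(K-t)})\le C_\beta\,\mathcal E_r(H^{(K-r)})\le C_\beta\,re_r\le2C_\beta T(2t).$$

This proves the first claim with $a_\beta=1/(2A)$.

Under the spectral assumption, $\mathcal E_r\le\mathcal E_1/(1-\lambda_*^2)$ for every $r$. Then (13) gives $T(r-1)\le(1-(1-\lambda_*^2)/A)\,T(r)$. Since $\mathcal E_t(H^{(K-t)})\le T(t)/(1-\lambda_*^2)$, the second claim follows. $\square$

## D FROM ENERGY TO UNIFORM GENERALIZATION

The preceding estimates are averages over the whole graph. The main step is to transfer them to the labeled nodes, uniformly over networks of all widths. Define

$$\theta(v)=\sum_u\big((\Omega^t)_{vu}-m\mu_u\big)_+,\qquad \theta_t=\sum_v\mu_v\theta(v).$$

By (10), $\theta_t\le\Gamma_t$.

**Lemma 5.** *Let $t$ be even with $2\le t\le K$, let $J\ge1$ be an integer, and let $\gamma\ge0$. Let $\mathcal G$ consist of the outputs of networks in $\mathcal F_K^\beta$ for which $Z=H^{(K-t)}$ satisfies $\mathcal E_t(Z)\le\gamma^2$ and $\mathcal E_1(Z)\le1/J$. Then*

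$$\mathfrak R(\mathcal G)\le C_\beta\,\kappa\,(\gamma+\theta_t+\rho),\qquad \rho^2=\frac1J\sum_{j=0}^{J-1}\Gamma_{t+j}.$$

*For $J=1$ the second condition is automatic, and the bound is $C_\beta\kappa(\gamma+\sqrt{\Gamma_t})$.*

*Proof.* Write $P=\Omega^t$, $Q_{vu}=\min(P_{vu},m\mu_u)$ and $q_v(u)=Q_{vu}/\mu_u$. Row $v$ of $P-Q$ has mass $\theta(v)$. For a function $F$ on $V$, write $\widehat F=\frac1m\sum_iF(v_i)$. Suprema over $Z$ range over all matrices, of any width, that have rows in the unit ball and satisfy the two energy conditions.

**Step 1: the truncated linear class.** For scalar $z$, define

$$\|z\|_J^2=\|z\|_\mu^2+J\mathcal E_1(z)=\langle z,\Lambda z\rangle_\mu,\qquad \Lambda=I+J(I-\Omega^2).$$

For $x\in[0,1]$ we have $x^J\le(1+J(1-x))^{-1}$. It follows that $(1+J(1-x))^{-1}\le\frac1J\sum_{j<J}x^j$, and so

$$\langle q_v,\Lambda^{-1}q_v\rangle_\mu\le\frac1J\sum_{j<J}\|\Omega^jq_v\|_\mu^2.$$

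Positivity gives $0\le\Omega^jq_v\le\min\{m,p_{t+j}(v,\cdot)\}$. By (10), the $\mu$-average of the right side is at most $2m\rho^2$. Let the $w_i$ be independent with a common law bounded by $\kappa\mu$. Duality and Cauchy–Schwarz give

$$\mathbb E\sup_{\|z\|_J\le1}\frac1m\sum_i\xi_i(Qz)_{w_i}=\mathbb E\Big\|\frac1m\sum_i\xi_i\Lambda^{-1/2}q_{w_i}\Big\|_\mu\le\sqrt{2\kappa}\,\rho. \tag{14}$$

This step does not require $t$ to be even.

**Step 2: dispersion around the sample.** Define

$$D_Z(v)=\sum_uP_{vu}\|z_u-(QZ)_v\|.$$

We claim that

$$\mathbb E\sup_Z\widehat{D_Z}\le C\kappa(\gamma+\theta_t+\rho). \tag{15}$$

The triangle inequality gives $D_Z\le a_Z+b_Z$, where

$$a_Z(v)=\sum_uP_{vu}\|z_u-(QZ)_u\|,\qquad b_Z(v)=\sum_uP_{vu}\|(QZ)_u-(QZ)_v\|.$$

Since $t$ is even, $P$ has spectrum in $[0,1]$. On this interval, both $(1-x)^2$ and $2x^2(1-x)$ are at most $1-x^2$. Therefore

$$\|Z-PZ\|_\mu^2\le\gamma^2,\qquad \sum_{v,u}\mu_vP_{vu}\|(PZ)_u-(PZ)_v\|^2\le\gamma^2. \tag{16}$$

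*The term $a_Z$.* Put $r(u)=\|z_u-(PZ)_u\|\le2$. Then $a_Z\le Qr+2\theta+P\theta$. With $\bar q=\frac1m\sum_iq_{v_i}$, (16) gives

$$\widehat{Qr}=\langle\bar q,r\rangle_\mu\le\gamma\|\bar q\|_\mu$$

for every $Z$. The function $\mathbb E q_{v_1}$ is bounded by $\kappa$, and each $q_v$ is bounded by $m$. Both have integral at most one. Thus

$$\mathbb E\|\bar q\|_\mu^2\le\|\mathbb Eq_{v_1}\|_\mu^2+\tfrac1m\mathbb E\|q_{v_1}\|_\mu^2\le\kappa+1.$$

It follows that $\mathbb E\sup_Z\widehat{a_Z}\le\sqrt{2\kappa}\,\gamma+3\kappa\theta_t$.

*The term $b_Z$.* By (16), its population mean satisfies $\mathbb E_\nu b_Z\le\kappa(\gamma+2\theta_t)$. To bound its deviation, we first remove the width. For a standard Gaussian vector $g$,

$$b_Z=\sqrt{\pi/2}\ \mathbb E_g\,b_{Zg},\qquad \mathbb E_g\|Zg\|_J^2=\|Z\|_\mu^2+J\mathcal E_1(Z)\le2.$$

Since $z\mapsto b_z$ is positively homogeneous,

$$\sup_Z\big(\widehat{b_Z}-\mathbb E_\nu b_Z\big)\le\sqrt\pi\sup_{\|z\|_J\le1}\big(\widehat{b_z}-\mathbb E_\nu b_z\big).$$

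Draw $u_i\sim P(v_i,\cdot)$ independently. Symmetrization, Jensen's inequality over the $u_i$, and contraction give

$$\begin{aligned}
\mathbb E\sup_{\|z\|_J\le1}\big(\widehat{b_z}-\mathbb E_\nu b_z\big)
&\le2\,\mathbb E\sup_{\|z\|_J\le1}\frac1m\sum_i\xi_i\big|(Qz)_{u_i}-(Qz)_{v_i}\big|\\
&\le2\,\mathbb E\sup_{\|z\|_J\le1}\frac1m\sum_i\xi_i\big((Qz)_{u_i}-(Qz)_{v_i}\big)\le4\sqrt{2\kappa}\,\rho.
\end{aligned}$$

The last step applies (14) to $(u_i)$ and to $(v_i)$. This proves (15).

**Step 3: comparison with a linear predictor.** Fix a network and a node $v$. Let $x=(QZ)_v$, which lies in the unit ball. Let $\widetilde f$ be the output when the last $t$ layers use $\Omega$. Distances in the unit ball are at most 2, so Lemma 3(c) gives $|f_v-\widetilde f_v|\le C_\beta D_Z(v)$.

Let $\Phi=\phi_K\circ\dots\circ\phi_{K-t+1}$ and $\zeta_u=\Phi(z_u)$. Then $|\zeta_u|\le1$ and $\|\zeta\|_J\le\sqrt2$. Put $x_{K-t}=x$ and $x_k=\phi_k(x_{k-1})$. At every node $w$,

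$$\|\widetilde h_w^{(k)}-x_k\|\le\sum_u\omega_{wu}\|\widetilde h_u^{(k-1)}-x_{k-1}\|.$$

Iterating gives $|\widetilde f_v-\Phi(x)|\le D_Z(v)$. Since $\Phi$ is 1-Lipschitz, also $|(P\zeta)_v-\Phi(x)|\le D_Z(v)$. Consequently,

$$|f_v-(Q\zeta)_v|\le(C_\beta+2)D_Z(v)+\theta(v).$$

The function $\zeta$ does not depend on $v$. Combining this inequality with (14) and (15) proves the lemma. $\square$

## E PROOFS OF THE MAIN RESULTS

*Proof of the upper bounds in Theorems 1 and 2.* The gap is at most 2, so the bounds are trivial for $t>K/4$. Otherwise, replace $t$ by $t+1$ if it is odd. This does not increase $\Gamma_t$, and it leaves $t\le K/2$.

For fixed aggregation, Lemma 2 gives $\mathcal E_t(H^{(K-t)})\le2t/K$. For attention, Lemma 4 gives $\mathcal E_t(H^{(K-t)})\le C_\beta(t/K)^{2a_\beta}$. Apply Lemma 5 with $J=1$, and then (9). $\square$

*Proof of Corollary 1.* Put $b=m/n$. The function $a\mapsto\frac1n\sum(M_{vu}-a)_+$ is continuous and nonincreasing, and it equals $\delta$ at $a=e^{-\mathcal H_\delta(M)}$. In the first case, (10) therefore gives $\Gamma_K\ge\delta$.

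In the second case, take $t=\lfloor\delta K\rfloor$ and $a=e^{-\mathcal H_\delta(\Omega^t)}\le\delta b$. Considering $x\le2a$ and $x>2a$ separately shows that

$$\frac{x^2}{x+b}\le\frac{2a}b\,x+2(x-a)_+ .$$

Hence $\Gamma_t\le4\delta$. Theorem 1 gives both claims. $\square$

*Proof of Corollary 2.* The class contains $\frac1{2K}\sum_{t<K}\Omega^tg_t$ for all $g_t\in[0,1]^V$. Optimizing each $g_t$ as in Appendix B gives the lower bound.

For the upper bound, all rows have norm at most 2. Deleting the last $w$ residual terms changes each output by at most $w/K$, and leaves twice a member of $\mathcal F_w$. By Theorem 1, for $1\le t\le w\le K$,

$$\mathrm{Gap}(\mathcal F_K^{\rm res})\le C\big(w/K+\sqrt{t/w}+\sqrt{\Gamma_t}\big).$$

Monotonicity gives $\Gamma_t\le K\bar\Gamma/t$. Choose $t=\lceil K\bar\Gamma^{3/5}\rceil$ and $w=\lceil K\bar\Gamma^{1/5}\rceil$. Rounding costs only a constant factor, because $K\bar\Gamma\ge\Gamma_0\ge2/3$. $\square$

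*Proof of Theorem 3.* For rows in the unit ball, $\langle Z,(I-\Omega)Z\rangle_\mu\le\chi(Z)$. Since $1-x^{2t}\le2t(1-x)$ on $[-1,1]$, we get $\mathcal E_t(Z)\le2t\chi(Z)$. Apply Lemma 5 with $J=1$, and then (9). $\square$

*Proof of Proposition 1.* We use the reduction to nonbacktracking walks of Lubetzky & Peres (2016). Let $N_j$ be the symmetric stochastic matrix giving the endpoint of a uniform nonbacktracking walk of length $j$. Then $\Omega^t=\mathbb EN_{j_t}$, where $j_t$ is the distance from the start after $t$ steps on the $d$-regular tree. We have $j_t/t\to(d-2)/d$ in probability. On a non-bipartite Ramanujan graph, the nontrivial eigenvalues of $N_j$ have modulus at most $(j+1)(d-1)^{-j/2}$.

For the lower bound, monotonicity of $\Gamma$ lets us take $K=\lfloor(1-\delta)K^*\rfloor$. Each row of $\Omega^K$ then has mass $1-o(1)$ on a ball with $O(s^{1-\delta/2})$ nodes. Cauchy–Schwarz on these entries, as in (6), gives $\Gamma_K\to1$. Theorem 2 applies.

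For the upper bound, let $t$ be an even integer nearest to $(1+\delta/2)K^*$. With probability $1-o(1)$ we have $(1+\delta/4)\log_{d-1}s\le j_t\le t$. Uniformly over such $j$,

$$\Gamma(N_j)\le\frac{\|N_j\|_F^2}m\le\frac1m+s(j+1)^2(d-1)^{-j}\to0.$$

Convexity gives $\Gamma_t\to0$. Since $K-t\to\infty$, the second part of Lemma 4 gives $\mathcal E_t(H^{(K-t)})\to0$ uniformly over networks. Lemma 5 and (9) complete the proof. $\square$

*Proof of Proposition 2.* Constants here depend on $D$. The upper bound parallels the heat-kernel method for random matching (Ambrosio et al., 2019). Fourier expansion gives $(\Omega^j)_{vu}\le Cj^{-D/2}$ for $1\le j\le L^2$. Hence $\Gamma_j\le Csj^{-D/2}$.

Choose an even $t$ equal to a sufficiently large constant times $s^{2/D}$, up to rounding. If $t>K/2$, the upper bound is trivial. Otherwise every entry of $\Omega^t$ is at most $1/s$, so $\theta_t=0$. By Lemma 2, we may apply Lemma 5 with $J=K-t+1$ and $\gamma^2=t/J$. Since $D\ge3$,

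$$\rho^2\le\frac{Cs}K\sum_{j\ge t}j^{-D/2}\le\frac{Ct}K.$$

The gap is therefore at most $C\sqrt{t/K}\le Cs^{1/D}/\sqrt K$.

For the lower bound, let $N=\lceil L/\sqrt K\rceil$ and identify $\mathbb C$ with $\mathbb R^2$. Take the unit features

$$h_v^{(0)}=(DN)^{-1/2}\big(e^{2\pi\mathrm i\,jv_a/L}\big)_{1\le a\le D,\ 1\le j\le N}.$$

Each coordinate is an eigenfunction, with eigenvalue

$$1-D^{-1}\sin^2(\pi j/L)\ge\max\{2/3,\ 1-C/K\}.$$

Its $K$-th power is at least $c$. For $|x|\le L/2$ we have

$$\frac1N\sum_{j=1}^N|1-e^{2\pi\mathrm i\,jx/L}|^2\ge c\min\{1,N|x|/L\}^2.$$

When $N|x|/L\le1/2$, this follows from $\sin(\pi z)\ge2z$ on $[0,1/2]$. Otherwise, the Dirichlet kernel formula bounds $\sum_j\cos(2\pi jx/L)$ by $N/2$. Thus $Z=\Omega^KH^{(0)}$ satisfies

$$\|z_u-z_v\|\ge c\min\{1,\ |u-v|_\infty/\sqrt K\},$$

where $|u-v|_\infty$ is the sup-distance on the torus.

Take $\phi_k$ to be the identity for $k<K$, and

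$$\phi_K(z)=\mathrm{dist}(z,z_{\mathcal S})-\mathrm{dist}(0,z_{\mathcal S}),\qquad z_{\mathcal S}=\{z_v:v\in\mathcal S\}.$$

With the loss $1+f$ on $[-1,1]$, the gap is the mean of $\mathrm{dist}(z_u,z_{\mathcal S})$ over unlabeled nodes. Balls of radius $r$ around $\mathcal S$ cover at most $m(2r+1)^D$ nodes, and every unlabeled node is at distance at least one from $\mathcal S$. So at least half of the unlabeled nodes are at distance at least $cs^{1/D}$ from $\mathcal S$. This proves the lower bound. $\square$

## F LAYER-DEPENDENT OPERATORS

Let $V=[k]\times\mathbb F_2^k$, and use three symmetric operators in succession:

1. The first averages over $i$ with $x$ fixed.
2. The second averages $(i,x)$ with $(i,x+e_i)$.
3. The third averages over $x$ with $i$ fixed.

Their product is uniform averaging, which has maximal entropy.

For $a\in\mathbb F_2^k$, take the input $(-1)^{\langle a,x\rangle}$ and apply the absolute value after the second operator. The output at $(i,x)$ is $1-a_i$, an arbitrary Boolean function of $i$. If $m\le k/2$, choose $a_i=1$ exactly for the indices seen in $\mathcal S$. With the loss $1+f$, the gap is at least $1/2$.

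This network runs the local decoder of the Hadamard code. Briët et al. (2019) relate uniform convergence for smooth functions to locally decodable codes in general. Their work suggests that a characterization for arbitrary sequences of operators would have to account for such codes.
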